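\documentclass[11pt]{article}
\title{A Deterministic Proof of the Sure Screening Property of Aggregated Sure Independence Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bm}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the main theorem of Zhang (2024), which states that aggregated sure independence screening retains every active variable of a linear model with interactions with probability tending to one. The original proof controls the least squares fits of all submodels of a given size by a $\chi^2$ tail inequality and a union bound. The present proof counts the large sample correlations by one application of the definition of the operator norm. It is deterministic, it gives an explicit screening size, and it needs no assumption on the errors, the size of the mean, or the growth of the dimension. As in the original proof, the eigenvalue condition refers to standardized columns. A separate example shows that the theorem is false without this convention.
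\end{abstract}

\noindent{\it AMS 2020 Subject Classifications:} 62J05; 62J07.

\noindent{\it Key Words:} Aggregated Correlation; Interactions; Sparse Eigenvalues; Sure Screening.

\section{Introduction}
\label{sec:introduction}

A regression on $p$ variables and their pairwise products has $p(p+1)/2$ candidate effects, so most variables must be discarded before it can be fitted when $p\gg n$. Consider the linear model
\begin{equation}
\label{eq:model}
{\bm y}=\beta_0{\bf 1}+\sum_{0\le j<k\le p}\beta_{jk}\,{\bm x}_j\circ{\bm x}_k+{\bm\epsilon},\qquad {\bm\epsilon}\sim{\cal N}({\bm 0},\sigma^2{\bf I}),
\end{equation}
where $\circ$ is the elementwise product and ${\bm x}_1,\dots,{\bm x}_p\in\mathbb{R}^n$ are centered with $\|{\bm x}_j\|^2=n$. We put ${\bm x}_0={\bf 1}$, so the pairs $(0,k)$ index the main effects. Zhang~\cite{zhang2024} introduced aggregated correlation sure independence screening (AcorSIS) for this model. It scores a variable by the largest absolute correlation between ${\bm y}$ and an effect containing that variable, and keeps the variables with the highest scores. The main theorem of that paper~\cite[Theorem 1]{zhang2024} says that, with probability tending to one, no active variable is lost.

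The only earlier proof known to us is the one in~\cite{zhang2024}. It fits least squares on every set of effects of a given size and splits each fitted vector into its mean and its noise. The mean is bounded by assumption. The noise is bounded by the $\chi^2$ tail inequality of~\cite{inglot2010} and a union bound over all the sets. An eigenvalue inequality then converts the bound on the fitted vectors into a bound on the correlations.

Our contribution is to remove everything that precedes the eigenvalue inequality. A fitted vector is a projection of the response, and the standardized response has squared length $n$ whatever the noise is. Hence no probability estimate is needed, and the fits themselves can be dropped. What remains is one displayed line, namely~\eqref{eq:count} below, and the remark that an effect contains at most two variables. The argument cites no other result and proves more than the original statement.

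Bounding the number of large marginal statistics by their sum of squares is an old idea in screening, and we do not claim it. It goes back to Fan and Lv~\cite{fanlv2008}. The closest form is that of Fan and Song~\cite[Theorem 5]{fansong2010}, which is carried over to interactions in~\cite{zhoudai2019}. These two papers count at the population level, using the largest eigenvalue of the whole covariance matrix, and then transfer the count to the sample by a uniform deviation inequality. Ahmed and Bajwa~\cite{ahmed2017} treat fixed designs by an iterated count, on an event that controls the inner product of the noise with every column. Counting with sparse eigenvalues of the sample Gram matrix is familiar from bounds on the support of the LASSO~\cite{belloni2013,bickel2009}. We apply a count of this last kind directly to the observed response, so that no transfer or iteration is required.

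Section~\ref{sec:method} recalls the AcorSIS. Section~\ref{sec:theory} states the main theorem and two complements about its hypotheses. Section~\ref{sec:discussion} contains a discussion. Appendix~\ref{sec:proofs} begins with the complete proof of the main theorem. The counterexamples in Appendix~\ref{sec:examples} play no part in that proof.

\section{Method}
\label{sec:method}

An {\it effect} is a pair $e=(j,k)$ with $0\le j<k\le p$, and its column is ${\bm z}_e={\bm x}_j\circ{\bm x}_k$. The variables contained in $e$ are its nonzero indices. Let $\alpha^*$ be the set of effects whose true coefficients in~\eqref{eq:model} are nonzero. The set ${\cal T}$ of {\it active} variables consists of the variables contained in some member of $\alpha^*$.

For a nonconstant ${\bm u}\in\mathbb{R}^n$ with average $\bar u$, write $\tilde{\bm u}=n^{1/2}({\bm u}-\bar u{\bf 1})/\|{\bm u}-\bar u{\bf 1}\|$ for its standardization. The sample correlation is ${\rm cor}({\bm u},{\bm y})=\tilde{\bm u}^\top\tilde{\bm y}/n$. The response and the columns ${\bm z}_e$ are taken to be nonconstant, so that their correlations exist. The aggregated correlation of~\cite{zhang2024} is
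\begin{equation}
\label{eq:acor}
{\rm acor}({\bm x}_j)=\max\{|{\rm cor}({\bm z}_e,{\bm y})|: e\ \text{contains}\ j\},\qquad j=1,\dots,p.
\end{equation}
Given $\gamma\in(0,1)$, the AcorSIS returns the set $\hat{\cal S}_\gamma$ of the $d_\gamma=[\gamma n]$ variables with the largest values of~\eqref{eq:acor}, where $[\cdot]$ is the integer part. Ties may be broken in any way.

\section{Theoretical Property}
\label{sec:theory}

For a set $\alpha$ of effects, let ${\bf Z}_\alpha$ be the matrix with columns $\tilde{\bm z}_e$, $e\in\alpha$. The proof in~\cite{zhang2024} begins by standardizing all main effects and interactions, and applies its eigenvalue condition to this matrix. We follow that convention and examine the alternative after Theorem~\ref{thm:main}. The regularity conditions of~\cite{zhang2024} are listed below, with positive constants $c_1,\dots,c_5$.

\medskip
{\it Condition 1.} $\|{\rm E}({\bm y})\|^2=o(n^{1+c_1})$.

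{\it Condition 2.} Every $e\in\alpha^*$ has ${\rm cor}^2({\bm z}_e,{\bm y})\ge n^{-1/2+c_2}$.

{\it Condition 3.} For large $n$ and all $\alpha$ with $|\alpha|\le n/\log n$, the eigenvalues of $n^{-1}{\bf Z}_\alpha^\top{\bf Z}_\alpha$ lie between $n^{-1/2+c_3}$ and $n^{1/2-c_4}$.

{\it Condition 4.} $p>n$, and either (i) $\log p=o(n^{1/2-c_5})$ or (ii) $p=o(n^{c_5})$.
\medskip

Condition 2 concerns sample correlations, which are random. In limit statements we need it only with probability tending to one, which covers the case where it is assumed outright. The same applies to Condition 3 if the design is random. Part (b) of the next theorem is Theorem 1 of~\cite{zhang2024}.

\begin{thm}
\label{thm:main}
(Sure screening property). Let $M=n^{1-c_2-c_4}$.

(a) Fix $n$ with $M+1\le n/\log n$, and let $\gamma n\ge 2M$. Then $\hat{\cal S}_\gamma\supseteq{\cal T}$ for every data set that satisfies Condition 2 and the upper bound in Condition 3.

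(b) Under Conditions 1--3 and 4(i), with $c_2+c_4>1/2$, $c_1<1/2$, and $\gamma n^{1/2-c_1}\to\infty$, we have ${\rm Pr}(\hat{\cal S}_\gamma\supseteq{\cal T})\to1$.
\end{thm}

The reason is that many columns can be strongly correlated with one vector only if their Gram matrix has a large eigenvalue. Conditions 1 and 4, the lower bound in Condition 3, and the normality of the errors are not used. The upper bound is used only for sets of $[M]+1$ effects. Moreover, (b) asks for $d_\gamma\gg n^{1/2+c_1}$ variables, whereas (a) shows that about $2M=o(n^{1/2})$ suffice under the same conditions.

We now turn to the convention on ${\bf Z}_\alpha$. A product of standardized variables need not be standardized, and rescaling a column changes eigenvalues. Let ${\bf U}_\alpha$ be the matrix with the raw columns ${\bm z}_e$, $e\in\alpha$. We write {\it Condition} $3'$ for Condition 3 with ${\bf U}_\alpha$ in place of ${\bf Z}_\alpha$. The same count gives the following result.

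\begin{thm}
\label{thm:raw}
(Unstandardized interactions). Under Conditions 2 and $3'$ with $c_2+c_4>1/2$, we have ${\rm Pr}(\hat{\cal S}_\gamma\supseteq{\cal T})\to1$ in each of two cases: (a) $c_1<1/2$, $\gamma n^{1/2-c_1}\to\infty$, and every ${\bm z}_e$ has sample variance at least $n^{-c_1}$; (b) $\gamma n^{c_3}\to\infty$, as holds for the usual choice $\gamma=1/\log n$.
\end{thm}

Some restriction of this kind cannot be avoided. Part (a) of the next theorem shows that Theorem~\ref{thm:main}(b) becomes false if Condition 3 is simply replaced by Condition $3'$. Of the two readings of the original statement, the standardized one is therefore the only one that can be proved.

\begin{thm}
\label{thm:examples}
(Counterexamples). Let $n$ run through the multiples of $8$, and put $p=n+1$, $c_1=1/20$, and $\gamma=n^{-2/5}$, so that $\gamma n^{1/2-c_1}\to\infty$. In each case below there is a sequence of models~\eqref{eq:model} that also satisfies Conditions 1, 2, 4(i), and 4(ii), and has ${\rm Pr}(\hat{\cal S}_\gamma\supseteq{\cal T})\to0$.

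(a) Condition $3'$ holds, $c_2=2/5$, and $c_3=c_4=1/7$. In particular, $c_2+c_4>1/2$.

(b) Conditions 3 and $3'$ both hold, and $c_2=c_3=c_4=1/7$.
\end{thm}

Part (b) concerns Theorem 2 of~\cite{zhang2024}, which asserts that the hypothesis $c_2+c_4>1/2$ can be omitted when $p$ grows polynomially. That assertion is false as stated. However, the hypothesis can be weakened to $c_1+c_2+c_4\ge1/2$ for any growth of $p$. In that case $M\le n^{1/2+c_1}=o(\gamma n)$, and Theorem~\ref{thm:main}(a) applies.

\section{Discussion}
\label{sec:discussion}

Under the conditions of~\cite{zhang2024}, sure screening is a geometric property of the observed vectors. Because Theorem~\ref{thm:main}(a) allows any response vector, it also covers screening by Pearson correlation with a binary or count response. It extends to products of up to $r$ variables if Conditions 2 and 3 are imposed on those products and $2M$ is replaced by $rM$. The distribution of the errors matters only if one wishes to derive Condition 2 from other assumptions, and that question involves only the effects in $\alpha^*$. We have dealt with the screening stage alone and make no claim about the results of~\cite{zhang2024} on the subsequent penalization.

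\appendix

\section{Proofs}
\label{sec:proofs}

\noindent
{\bf Proof of Theorem~\ref{thm:main}.} (a) Put $\tau=n^{-1/2+c_2}$, and call an effect $e$ {\it strong} if ${\rm cor}^2({\bm z}_e,{\bm y})\ge\tau$. There are at most $M$ strong effects. Otherwise, choose a set $\alpha$ of $[M]+1\le n/\log n$ of them. Since $\|\tilde{\bm y}\|^2=n$, Condition 3 gives
\begin{equation}
\label{eq:count}
|\alpha|\tau\le\sum_{e\in\alpha}{\rm cor}^2({\bm z}_e,{\bm y})=n^{-2}\|{\bf Z}_\alpha^\top\tilde{\bm y}\|^2\le\lambda_{\max}(n^{-1}{\bf Z}_\alpha^\top{\bf Z}_\alpha)\le n^{1/2-c_4}=M\tau,
\end{equation}
which contradicts $|\alpha|>M$.

A variable has ${\rm acor}^2({\bm x}_j)\ge\tau$ exactly when it is contained in a strong effect. An effect contains at most two variables, so the number of such variables is an integer not exceeding $2M\le\gamma n$, and hence is at most $d_\gamma$. They rank strictly above all other variables, so they all belong to $\hat{\cal S}_\gamma$. By Condition 2, they include every active variable.

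(b) Here $M<n^{1/2}$ and $\gamma n/n^{1/2}\to\infty$, so (a) applies for all large $n$. \qed

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm:raw}.} Let $v_e=\|{\bm z}_e-\bar z_e{\bf 1}\|^2/n$ be the sample variance of ${\bm z}_e$. Since $\tilde{\bm y}$ is centered,
$$
\sum_{e\in\alpha}v_e\,{\rm cor}^2({\bm z}_e,{\bm y})=n^{-2}\|{\bf U}_\alpha^\top\tilde{\bm y}\|^2\le\lambda_{\max}(n^{-1}{\bf U}_\alpha^\top{\bf U}_\alpha).
$$
As in~\eqref{eq:count}, at most $M/v$ strong effects have $v_e\ge v$, provided that $M/v+1\le n/\log n$. By the second paragraph of the preceding proof, it is enough to show that there are $o(\gamma n)$ strong effects.

In case (a), take $v=n^{-c_1}$. Then $M/v\le n^{1/2+c_1}$, which is both $o(n/\log n)$ and $o(\gamma n)$.

In case (b), take $v=n^{-1/2+c_3}/2$. For distinct effects $e$ and $f$, choose a unit vector $(a,b)$ such that $a{\bm z}_e+b{\bm z}_f$ has average zero. Condition $3'$ gives
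$$
2v\le n^{-1}\|a{\bm z}_e+b{\bm z}_f\|^2\le(|a|v_e^{1/2}+|b|v_f^{1/2})^2\le v_e+v_f.
$$
Thus at most one effect has $v_e<v$. Also $M/v\le2n^{1-c_3}=o(n/\log n)$, so there are at most $1+2n^{1-c_3}$ strong effects. Condition $3'$ for a single main effect forces $c_3\le1/2$, and hence this number is $o(\gamma n)$. \qed

\section{Counterexamples}
\label{sec:examples}

Throughout, $n$ is a large multiple of $8$, $p=n+1$, $L=[n/\log n]+1$, and $\eta=n^{-1/2}\log n$. The letters $c$ and $C$ denote positive absolute constants, and $\asymp$ denotes equality up to such constants. We first construct a well-conditioned block of rows by the standard small-ball and net argument. Two published results are used.

\medskip
(F1) Let the $N$ rows of $\bm\Phi$ be independent copies of a random vector in $[-3,3]^D$ whose second moment matrix is ${\bf I}$. If $N\ge Cs\log^4D$, then with probability at least $1-D^{-\log^3D}$ all principal submatrices of $N^{-1}\bm\Phi^\top\bm\Phi$ of order at most $s$ have their eigenvalues in $[1/2,3/2]$. See~\cite[Theorem 12.31]{foucart2013}, which builds on~\cite{rudelson2008}.

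(F2) If $\bm\xi$ has a log-concave density and $Q$ is a polynomial of degree at most two with ${\rm E}\,Q(\bm\xi)^2=1$, then ${\rm Pr}(|Q(\bm\xi)|\le t)\le Ct^{1/2}$ for all $t>0$. See~\cite[Theorem 8]{carbery2001}.

\begin{lem}
\label{lem:block}
There are centered vectors ${\bm w}_1,\dots,{\bm w}_p\in[-\sqrt3,\sqrt3]^{n/2}$ with the following properties. Put ${\bm w}_0={\bf 1}$, let ${\bf W}$ have the columns ${\bf 1}$ and ${\bm w}_e={\bm w}_j\circ{\bm w}_k$ for all effects $e=(j,k)$, and let ${\bf G}=(2/n){\bf W}^\top{\bf W}$. Then (i) the entries of ${\bf G}-{\bf I}$ are at most $\eta$ in absolute value, and (ii) all principal submatrices of ${\bf G}$ of order at most $L$ have their eigenvalues in $[c,C\log^4n]$.
\end{lem}

\noindent
{\bf Proof of Lemma~\ref{lem:block}.} Let $\xi_1,\dots,\xi_p$ be independent and uniform on $[-\sqrt3,\sqrt3]$. The $D=1+p(p+1)/2\le n^2$ monomials $1$, $\xi_j$, and $\xi_j\xi_k$ with $j<k$ are orthonormal and bounded by $3$. Let the rows of $\bm\Phi$ be $N=n/4$ independent copies of the vector of these monomials. We show that ${\bf H}=N^{-1}\bm\Phi^\top\bm\Phi$ satisfies (i) and (ii) with probability tending to one.

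By Hoeffding's inequality, (i) fails with probability at most $2n^4\exp(-c\log^2n)$. For the upper bound in (ii), apply (F1) with $s=[n/\log^5n]$ and split $L$ columns into $O(\log^4n)$ groups of at most $s$ columns.

For the lower bound, fix a unit vector ${\bm u}$ supported on $L$ coordinates. If $\|\bm\Phi{\bm u}\|^2\le Nt^2/2$, then at least $N/2$ entries of $\bm\Phi{\bm u}$ lie in $[-t,t]$. By (F2), this has probability at most $2^N(Ct^{1/2})^{N/2}$. For each set of $L$ coordinates take a $(1/n)$-net of its unit sphere with at most $(3n)^L$ points. These nets have at most $(3n^3)^L\le e^{4n}$ points in total. If $t$ is a small enough constant, then with probability tending to one all these points satisfy $\|\bm\Phi{\bm u}\|^2>Nt^2/2$. Replacing a unit vector by the nearest point of its net changes $\|\bm\Phi{\bm u}\|$ by at most $3(NL)^{1/2}/n=o(N^{1/2})$. The lower bound follows.

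Fix a realization satisfying (i) and (ii), and obtain ${\bm w}_j$ by stacking the column of $\xi_j$ on its negative. Then ${\bm w}_j$ is centered and ${\bf G}=({\bf H}+{\bf SHS})/2$ for a diagonal sign matrix ${\bf S}$. Hence ${\bf G}$ inherits both properties. \qed

\bigskip
\noindent
{\bf Proof of Theorem~\ref{thm:examples}.} Let $\delta=n^{-1/6}$. Put $\theta=\delta$ in case (a) and $\theta=1$ in case (b), and let $b=\delta/(\theta\log n)$. Choose centered, orthogonal vectors ${\bm g},{\bm h}\in\{-1,1\}^{n/2}$ and disjoint sets $J,K\subseteq\{3,\dots,p\}$ with $|J|=[(\log n)^{1/2}]$ and $|K|=[n^{2/3}]$. Define
$$
{\bm x}_1=\binom{{\bm g}}{\theta{\bm w}_1},\qquad
{\bm x}_2=\binom{{\bm g}\circ{\bm h}}{{\bm w}_2},\qquad
{\bm x}_k=\binom{\delta{\bm h}}{{\bm w}_k}\quad(k\in K),\qquad
{\bm x}_j=\binom{{\bm 0}}{{\bm w}_j}
$$
for all remaining $j$. Let $\alpha_J$ consist of the effects whose variables all lie in $J$, and set
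$$
{\bm y}={\bm x}_2+b\sum_{e\in\alpha_J}{\bm z}_e+{\bm\epsilon},\qquad{\bm\epsilon}\sim{\cal N}({\bm 0},{\bf I}).
$$
The numbers of true main effects and interactions tend to infinity and are $o(n)$, as assumed in~\cite{zhang2024}. Since $b|\alpha_J|\le1$, the entries of ${\rm E}({\bm y})$ are bounded, which gives Condition 1. Both forms of Condition 4 hold for $p=n+1$. Each ${\bm x}_j$ is centered with $\|{\bm x}_j\|^2\asymp n$. Rescaling to $\|{\bm x}_j\|^2=n$, with the coefficients adjusted accordingly, changes no correlation and changes the eigenvalue bounds only by constant factors. We may therefore work with the vectors as displayed.

{\it Eigenvalues.} Let $|\alpha|\le n/\log n$ and ${\bf V}=[{\bf 1},{\bf U}_\alpha]$. The matrix $n^{-1}{\bf V}^\top{\bf V}$ is a sum of two positive semidefinite matrices, one from each half of the rows. The lower half of ${\bf V}$ consists of columns of ${\bf W}$ multiplied by $1$ or $\theta$, so its contribution has eigenvalues in $[c\theta^2,C\log^4n]$. In the upper half, at most four columns have entries $\pm1$, at most $3|K|$ have entries $\pm\delta$, and all other entries are at most $\delta^2$ in absolute value. Its contribution thus has trace at most $4+3|K|\delta^2+n\delta^4=O(n^{1/3})$. Hence the eigenvalues of $n^{-1}{\bf V}^\top{\bf V}$ lie in $[c\theta^2,Cn^{1/3}]$. As $\theta^2\ge n^{-1/3}$ and $1/3<1/2-1/7$, Condition $3'$ holds with $c_3=c_4=1/7$.

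The centered version of ${\bf U}_\alpha{\bm u}$ has norm $\min_t\|{\bf U}_\alpha{\bm u}-t{\bf 1}\|$, so the same eigenvalue bounds hold after the columns of ${\bf U}_\alpha$ are centered. When $\theta=1$, all sample variances $v_e$ therefore lie in $[c,9]$, and Condition 3 holds as well.

{\it Correlations.} Write ${\rm cov}$ for the sample covariance with divisor $n$. Since ${\rm cov}({\bm z}_e,{\bm\epsilon})\sim{\cal N}(0,v_e/n)$, with probability tending to one we have $\|{\bm\epsilon}\|^2\le2n$ and $|{\rm cov}({\bm z}_e,{\bm\epsilon})|\le v_e^{1/2}\eta$ for all $e$. We work on this event. Put ${\bm z}'_e={\bm z}_e/\theta$ if $e$ contains the variable $1$, and ${\bm z}'_e={\bm z}_e$ otherwise. For the effects in the next display, Lemma~\ref{lem:block}(i) shows that ${\bm z}'_e$ has average $O(\eta)$ and sample variance $\asymp1$, and that
$$
{\rm cov}({\bm z}'_e,{\bm y})=O(\eta)+
\begin{cases}
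1,& e=(0,2),\\
\delta/(2\theta),& e=(1,k)\ \text{with}\ k\in K,\\
b/2,& e\in\alpha_J,\\
0,& e\notin\alpha_J\ \text{and}\ e\ \text{contains a member of}\ J,
\end{cases}
$$
uniformly in $e$. The sample variance of ${\bm y}$ is bounded above, and it is bounded away from zero by the first case and the Cauchy--Schwarz inequality. Also $\eta=o(b)$. Every true effect therefore has squared correlation at least $cb^2$. We have $b^2=1/\log^2n$ in case (a) and $b^2=n^{-1/3}/\log^2n$ in case (b), so Condition 2 holds with $c_2=2/5$ and $c_2=1/7$, respectively.

Finally, ${\rm acor}({\bm x}_j)\le Cb$ for $j\in J$, whereas ${\rm acor}({\bm x}_k)\ge c\delta/\theta=cb\log n$ for $k\in K$. For large $n$, all $|K|>d_\gamma=[n^{3/5}]$ variables of $K$ outrank every variable of $J$. Thus $\hat{\cal S}_\gamma$ misses the nonempty set $J\subseteq{\cal T}$. \qed

\end{document}
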